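\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\begin{frontmatter}
\title{Lossless Encoding with Wasserstein Autoencoders: Existence and the Minimax Latent Loss}
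\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Wasserstein Autoencoder (WAE) asks its encoder to carry the data distribution onto a prescribed latent law in dimension $k$. Existing guarantees either assume that a regular encoder with this property exists, or hold up to an unquantified residual. We prove that an exact Lipschitz encoder exists as soon as the data give mass $O(r^k/\log^{2k+9}(1/r))$ to small balls of radius $r$. Up to the logarithm, this condition is necessary. We then determine how well such an encoder can be learned. With $n$ observations and $L$-Lipschitz encoders, the minimax Jensen--Shannon latent loss is of exact order
\[
L^{-k}(n+L^{\gamma})^{-(1-k/\gamma)},
\]
where $\gamma>k$ is the intrinsic (Frostman) dimension of the data, or $\gamma=d+2\beta$ for $\beta$-H\"older densities on $\R^d$. The exponent therefore \emph{improves} as the dimension of the data grows. The same rate is attained while the reconstruction cost stays arbitrarily close to that of the best stochastic encoder. We also find the optimal rate under contamination.
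\end{abstract}
\end{frontmatter}

\section{Introduction}

The Wasserstein Autoencoder (WAE) \cite{WAE} fits a generative model by solving two problems at once. An encoder $E$ sends observations from an unknown law $\mu$ on $\R^d$ to $\R^k$, $k<d$, and a decoder $D$ sends them back. The pair should reconstruct its input, and the encoded law $E_\#\mu$ should agree with a prescribed latent law $\rho$. The second requirement makes the model generative, since new samples come from feeding $\rho$ to a decoder that was trained on $E_\#\mu$. Its violation is the \emph{latent loss}, which WAE-GAN measures by the Jensen--Shannon (JS) divergence.

The encoders used in practice are neural networks, and hence Lipschitz maps. This raises three questions. Can a Lipschitz map meet the latent constraint exactly? How small can the latent loss be made from $n$ observations? Does making it small harm reconstruction? This paper answers all three.

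\subsection{On Related Literature}

Chakrabarty and Das \cite{CD} and Chakrabarty, Basu and Das \cite{CBD} treat WAEs as concurrent density estimation, with the latent loss as a constraint. They bound that loss up to a residual, which measures how well the encoder class can match $\rho$ and is left unquantified. In \cite{CBD}, our starting point, an encoding with $E_\#\mu=\rho$ is called \emph{lossless}, and the authors observe that neither its existence nor its regularity is assured. Chakraborty and Bartlett \cite{CB} assume a smooth lossless encoder. They obtain rates for Wasserstein and maximum mean discrepancy (MMD) penalties, which deteriorate as the intrinsic dimension grows. Measurable lossless encoders exist for all non-atomic data, and they attain the same infimal cost as stochastic ones \cite{Pratelli,Patrini}.

The Lipschitz requirement is a real obstacle. In equal dimensions $d=k\ge2$, Burago and Kleiner \cite{BK} and McMullen \cite{McM} found densities, bounded above and below, that are not Jacobians of bi-Lipschitz maps. Dymond, Kalu\v{z}a and Kopeck\'a \cite{DKK} ruled out non-injective Lipschitz solutions as well. In the positive direction, Keleti, M\'ath\'e and Zindulka \cite{KMZ} showed that a compact metric space of Hausdorff dimension greater than $k$ has a Lipschitz map onto the $k$-cube. Their map is built on a thin subset and then extended, so it does not control the image of a given measure.

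Our proofs use several known ideas. Typical linear projections gain derivatives in $L^2$ \cite{Mattila,PS}, although Sobolev embedding turns this into continuity only for data of dimension above $2k$. Rough random fields have regular occupation densities \cite{GH}, and our proof of such a property follows the martingale method of Shmerkin and Suomala \cite{SS}. The last step of the construction is the fixed point argument of Dacorogna and Moser \cite{DM}. The lower bound uses a hypercube prior in the manner of Assouad \cite{Tsybakov}.

\subsubsection{A Note on the Discarded Dimensions}

A heuristic explains why high-dimensional data are easier to encode. A $\beta$-H\"older density fluctuates by $h^\beta$ on cells of side $h$. A Lipschitz encoder pools about $h^{-(d-k)}$ such cells into one latent cell of side $h$. If the encoder is in general position, the fluctuations cancel down to $h^{\beta+(d-k)/2}$. Each discarded dimension is thus worth half a derivative. Our upper bound realizes this gain, and our lower bound shows that no learning rule can gain more.

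\subsection{Our Contributions}

\begin{enumerate}[(i)]
\item We construct lossless Lipschitz encoders under a mass condition that is necessary up to a logarithm [Theorem \ref{thm:lossless}]. The data need no density, manifold structure or connected support.
\item We find the minimax latent loss up to constant factors, jointly in the sample size and the Lipschitz constant [Theorem \ref{thm:minimax}]. For a uniform latent law it is attained by ReLU networks [Corollary \ref{cor:relu}].
\item We show that lossless Lipschitz encoders approximate every feasible stochastic encoder [Theorem \ref{thm:coupling}]. As a result, the optimal latent rate and near-optimal reconstruction are attained concurrently [Theorem \ref{thm:concurrent}].
\item We determine the optimal latent rate when the sample is contaminated [Theorem \ref{thm:robust}].
\end{enumerate}
The proofs are collected in the Appendix.

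\section{Preliminaries}

Throughout, $1\le k<d$, and the data lie in $\Omega_x=[0,1]^d$. We write $\mathcal P(\Omega_x)$ for the probability measures on it, $B(x,r)$ for the open Euclidean ball, and $\mathscr F_L$ for the class of $L$-Lipschitz maps $\R^d\to\R^k$. The set of couplings of $\nu$ and $\rho$ is $\Gamma(\nu,\rho)$, and $W_1$ is the Wasserstein distance. Product spaces carry the sum metric. The uniform law on the torus $\T^k=\R^k/\Z^k$ is $\lambda$. We put $\ee(t)=e^{2\pi it}$ and $\widehat\sigma(\xi)=\int\ee(\xi\cdot x)\,\sigma(dx)$, and $H^s$ is the $L^2$-Sobolev space on $\R^d$.

For a signed measure $\tau$, let $\|\tau\|_\rho$ be the $L^2(\rho)$ norm of $d\tau/d\rho$, or $+\infty$ if there is no such density. Thus $\chi^2(P,\rho)=\|P-\rho\|_\rho^2$. We use the standard inequalities
\begin{equation}\label{eq:div}
\tfrac12\TV^2\le \mathrm{JS}\le \mathrm{KL}\le\chi^2,\qquad \|f_\#\tau\|_{f_\#P}\le\|\tau\|_P .
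\end{equation}
The last one is the data processing inequality, valid for every measurable $f$.

\begin{definition}[Riesz Energy]
The \emph{energy} of a finite signed measure $\sigma$ on $\R^d$ is
\[
\I(\sigma)=\int_{\R^d}|\widehat\sigma(\xi)|^2\,|\xi|^{k-d}\,d\xi .
\]
\end{definition}

For $\nu\in\mathcal P(\Omega_x)$, the energy is a constant multiple of $\iint|x-y|^{-k}\nu(dx)\nu(dy)$ \cite{Mattila}. One may therefore read $\I(\mu-\nu)$ as a squared MMD with the singular kernel $|x-y|^{-k}$.

\subsection{Problem Setup and Background}

We observe $X_1,\dots,X_n$ i.i.d.\ from $\mu$, with empirical measure $\mu_n$. A \emph{learning rule} returns an encoder $E_n\in\mathscr F_L$. The rule may use auxiliary randomness, as random initialization does, but the encoder it returns is a deterministic map. We measure the latent loss between $E_{n\#}\mu$ and $\rho$, that is, on fresh data.

\begin{assumption}[Latent Law]\label{ass}
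The law $\rho$ has a bounded density on $\R^k$, and $\rho=T_\#\lambda$ for some Lipschitz map $T:\T^k\to\R^k$.
\end{assumption}

This assumption is in force throughout. It holds for the uniform law on $[0,1]^k$, with $T$ the coordinatewise tent map. It also holds for every H\"older density bounded away from zero on a ball: compose the tent map with the cube-to-ball map of \cite{GHKR} and a diffeomorphism from \cite{DM}.

\subsection{Data Distributions}

\begin{definition}[Spread Laws]
The class $\mathcal S(A)$ consists of all $\nu\in\mathcal P(\Omega_x)$ such that
\[
\nu(B(x,r))\le \frac{A\,r^k}{\log^{2k+9}(e/r)}\qquad\text{for all } x\in\R^d,\ 0<r\le1 .
\]
\end{definition}

\begin{definition}[Effective Dimension]
For $0<\gamma\le d$, the class $\M_\gamma(A)$ consists of all $\mu\in\mathcal P(\Omega_x)$ with $\mu(B(x,r))\le Ar^\gamma$ for all $x$ and $r$. For $\gamma=d+2\beta>d$, it consists of all $\mu\in\mathcal P(\Omega_x)$ whose density, extended by zero, has H\"older norm $\|p_\mu\|_{C^\beta(\R^d)}\le A$.
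\end{definition}

The range $\gamma\le d$ covers bounded densities on $\Omega_x$, bounded densities on unknown compact $\gamma$-dimensional submanifolds, finite mixtures of these, and fractal laws. If $\gamma>k$, then $\M_\gamma(A)\subset\mathcal S(A')$ for some $A'$. In the theorems below, the constants $c,C,L_0$ and those implied by $\asymp$ depend only on $d,k,\gamma,A$ and $\rho$, unless stated otherwise.

\section{Latent Space Consistency}

\subsection{Lossless encoder maps}

Our first result gives an encoder that is exact for a reference law $\nu$ and stable when that law is perturbed.

\begin{theorem}[Lossless and Stable Lipschitz Encoders]\label{thm:lossless}
For every $\nu\in\mathcal S(A)$ and $L\ge L_0$, there is a random $E\in\mathscr F_L$ such that
\begin{enumerate}[(i)]
\item $E_\#\nu=\rho$ almost surely;
\item $\EE\|E_\#\sigma\|_\rho^2\le CL^{-k}\,\I(\sigma)$ for every finite signed measure $\sigma$ on $\R^d$ of total mass zero.
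\end{enumerate}
In particular, every $\mu\in\mathcal P(\Omega_x)$ satisfies
\begin{equation}\label{eq:transfer}
\EE\,\chi^2(E_\#\mu,\rho)\le CL^{-k}\,\I(\mu-\nu).
\end{equation}
\end{theorem}

The encoder has the form $T\circ\Phi\circ G$. A random multiscale map $G$ into $\T^k$ makes the encoded density continuous and nearly constant, and a diffeomorphism $\Phi$ removes the remaining discrepancy. Inequality \eqref{eq:transfer} is a geometric analogue of the leftover hash lemma \cite{HILL}. It turns closeness in a weak norm on the input space into closeness in a strong divergence on the latent space, even when $\mu$ and $\nu$ are mutually singular.

\begin{remark}[Necessity of the Mass Condition]
If $E\in\mathscr F_L$ and $E_\#\nu=\rho$, then $\nu(B(x,r))\le\rho(B(E(x),Lr))\le C(Lr)^k$. This necessary condition is not sufficient, even when $\rho$ is uniform on the cube. For $k\ge2$, Theorem 4.1 and Lemma 2.4 of \cite{DKK} give a positive continuous density on a $k$-dimensional face of $\Omega_x$ that has no lossless Lipschitz encoder. For $k=1$, there is a compact planar set of positive length that no Lipschitz map sends onto a segment \cite{VIM}, and a Frostman measure on it is a counterexample. Hence the logarithm in the definition of $\mathcal S(A)$ cannot simply be deleted.
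\end{remark}

\subsection{The optimal latent loss}

By \eqref{eq:transfer}, it suffices to estimate $\mu$ in energy and to encode the estimate losslessly. Our main statistical result gives the best possible rate. Put
\[
r_{n,L}=L^{-k}\,(n+L^\gamma)^{-(1-k/\gamma)} .
\]

\begin{theorem}[Minimax Latent Loss]\label{thm:minimax}
Let $\gamma>k$ and $A\ge A_0(d,\gamma)$. For all $n\ge1$ and $L\ge L_0$,
\begin{align*}
\inf_{E_n}\sup_{\mu\in\M_\gamma(A)}\EE\,\mathrm{JS}(E_{n\#}\mu,\rho)&\asymp r_{n,L},\\
\inf_{E_n}\sup_{\mu\in\M_\gamma(A)}\EE\,\TV(E_{n\#}\mu,\rho)&\asymp \sqrt{r_{n,L}},
\end{align*}
where the infimum runs over all learning rules with values in $\mathscr F_L$. The first statement also holds for $\mathrm{KL}$ and $\chi^2$. The lower bounds hold for every $L\ge1$, and also for $\gamma=k$.
\end{theorem}

\begin{remark}[A Blessing of Dimensionality]
For fixed $L$ and $\beta$-H\"older data, the JS rate is
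\[
n^{-\frac{2\beta'}{2\beta'+k}},\qquad \beta'=\beta+\frac{d-k}{2}.
\]
This is faster than the rate $n^{-2\beta/(2\beta+d)}$ for estimating $p_\mu$ in squared $L^2$ loss. It is also faster than the rate $n^{-2\beta/(2\beta+k)}$ for estimating a $k$-dimensional marginal. Densities that are merely bounded cannot be estimated uniformly in total variation at all, yet their latent JS loss is of order $n^{-(1-k/d)}$. As $\gamma/k$ grows, the exponent approaches the parametric one.
\end{remark}

\begin{remark}[The Latent Dimension]
With a fixed, sufficiently large Lipschitz constant, latent consistency holds uniformly over $\M_\gamma(A)$ if and only if $k<\gamma$. At $k=\gamma$, the minimax JS loss stays above $cL^{-k}$ however many observations are available. For $k>\gamma$, the class contains laws carried by sets of dimension less than $k$, and all their Lipschitz images are singular to $\rho$. This last case is the dimension mismatch discussed in \cite{Rub}.
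\end{remark}

\begin{corollary}[Optimality of ReLU Encoders]\label{cor:relu}
If $\rho$ is uniform on $[0,1]^k$, the upper bounds in Theorem \ref{thm:minimax} are attained by a rule that returns finite ReLU networks of depth $O(\log d)$.
\end{corollary}

\section{Reconstruction Consistency}

An encoder that matches $\rho$ by scrambling its input would be of little use. We now show that the construction can be steered. A stochastic encoder that meets the latent constraint for $\nu$ is the same thing as a coupling $\pi\in\Gamma(\nu,\rho)$, and every such coupling can be imitated.

\begin{theorem}[Lipschitz Approximation of Stochastic Encoders]\label{thm:coupling}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending also on $d,k,A,\rho$, with the following property. Let $\nu\in\mathcal S(A)$, $\pi\in\Gamma(\nu,\rho)$ and $L\ge C_\varepsilon$. Then there is a random $E\in\mathscr F_L$ such that $E_\#\nu=\rho$ almost surely and, for every $\mu\in\mathcal P(\Omega_x)$,
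\begin{align}
W_1\big((\id,E)_\#\mu,\pi\big)&\le\varepsilon+C_\varepsilon W_1(\mu,\nu)\quad\text{almost surely},\label{eq:close}\\
\EE\,\chi^2(E_\#\mu,\rho)&\le CL^{-k}\,\I(\mu-\nu)+C_\varepsilon\|\mu-\nu\|_{H^{-d}}^2 .\label{eq:transfer2}
\end{align}
The constant $C$ does not depend on $\varepsilon$.
\end{theorem}

Taking $\mu=\nu$ gives, for every continuous cost $\ell$,
\[
\inf_{E\text{ Lipschitz},\ E_\#\nu=\rho}\int \ell(x,E(x))\,\nu(dx)=\min_{\pi\in\Gamma(\nu,\rho)}\int\ell\,d\pi .
\]
For spread laws, this upgrades the identity of \cite{Pratelli,Patrini} from measurable maps to Lipschitz maps. When $\ell(x,z)=|x-D(z)|$, the right side equals $W_1(\nu,D_\#\rho)$ \cite[Theorem 1]{WAE}. That quantity is the benchmark in the next result.

\begin{theorem}[Concurrent Guarantees]\label{thm:concurrent}
Let $\gamma>k$, $\varepsilon>0$ and $L\ge C_\varepsilon$, where $C_\varepsilon$ may now also depend on $\gamma$. Let $D_n$ be a $K$-Lipschitz decoder, either fixed or computed from the sample. There is a learning rule $E_n\in\mathscr F_L$ such that, for every $\mu\in\M_\gamma(A)$,
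\begin{align*}
\EE\,\chi^2(E_{n\#}\mu,\rho)&\le CL^{-k}n^{-(1-k/\gamma)}+C_\varepsilon n^{-1},\\
\EE\int|x-D_n(E_n(x))|\,\mu(dx)&\le\EE\,W_1(\mu,D_{n\#}\rho)+(1+K)\big(\varepsilon+C_\varepsilon n^{-\frac1{2d}}\big).
\end{align*}
\end{theorem}

For fixed $L$ and large $n$, the first bound matches Theorem \ref{thm:minimax}, and the demand for reconstruction enters only through a term of lower order. The second bound concerns pointwise reconstruction. It therefore also controls the distributional loss $W_1(\mu,(D_n\circ E_n)_\#\mu)$ used in \cite{CBD}.

\section{Robustness to Contamination}

Suppose now that the sample comes from an arbitrary law $\tilde\mu$ on $\R^d$ with $\TV(\tilde\mu,\mu)\le\alpha$, where $\alpha\in[0,1]$ is known. This includes Huber's model. The encoder is still judged on the clean law $\mu$.

\begin{theorem}[Latent Loss under Contamination]\label{thm:robust}
Let $\gamma>k$ and $A\ge A_0(d,\gamma)$, and fix $L\ge L_0$. With constants that may depend on $L$,
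\[
\inf_{E_n}\ \sup_{\mu\in\M_\gamma(A),\ \TV(\tilde\mu,\mu)\le\alpha}\EE\,\TV(E_{n\#}\mu,\rho)\asymp n^{-\frac12(1-k/\gamma)}+\alpha .
\]
\end{theorem}

\section{Discussion and Future Work}

When the bottleneck is strictly narrower than the data, the latent constraint of a WAE can be met exactly by a Lipschitz map, at an arbitrarily small cost in reconstruction. The statistical price of the constraint is governed by the ratio $k/\gamma$.

The results have limits. The constants depend on the ambient dimension, and $C_\varepsilon$ comes from a compactness argument. We have not optimized the logarithmic exponent $2k+9$ or the remainder $n^{-1/(2d)}$. A Gaussian latent law lies outside Assumption \ref{ass}, and must do so, since a continuous image of $\Omega_x$ is bounded. Composing an encoder for the uniform law with the Gaussian quantile function preserves our upper bounds on the latent loss, but gives up the global Lipschitz bound. Finally, our rules are not the output of gradient-based adversarial training. Whether such training attains $r_{n,L}$ remains open.

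\section*{Appendix: Technical Proofs}

\subsection*{The random map}

In Lemmas \ref{lem:energy}--\ref{lem:assemble}, constants depend only on $d$ and $k$ unless stated otherwise.

Let $\varphi(y)=(1-\max_iy_i^+-\max_iy_i^-)^+$ be the nodal function of the Kuhn triangulation of $\R^d$. It is nonnegative, Lipschitz and piecewise affine, and it vanishes outside $(-1,1)^d$. Moreover,
\begin{equation}\label{eq:hat}
\sum_{v\in\Z^d}\varphi(y-v)=1,\qquad \sum_{v\in\Z^d}v\,\varphi(y-v)=y .
\end{equation}
Let $U_{j,v}$, for $j\ge0$ and $v\in\Z^d$, be i.i.d.\ in $\R^k$ with a fixed $C^\infty$ density supported in the unit ball. Define
\[
F_j(y)=\sum_vU_{j,v}\,\varphi(2^jy-v),\qquad F=\sum_{j\ge0}a_jF_j,\qquad a_j=\frac{2^{-j}}{(1+j)^{2}} .
\]
Then $|F_j|\le1$ and $\Lip F\le C$. Also $a_j/8\le a_{j+1}\le a_j/2$, so $\sum_{i\ge j}a_i\le2a_j$.

Independently of $F$ and of each other, let $u$ be uniform on $[0,1)^d$, and let $\Theta-I$ be a $d\times d$ matrix with i.i.d.\ entries uniform on $[-\frac1{2d},\frac1{2d}]$. Then $\|\Theta-I\|\le\frac12$. For $\omega\ne0$, the coordinates of $\Theta^\top\omega$ are independent, with densities at most $C/|\omega|$. Hence
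\begin{equation}\label{eq:theta}
\Theta^\top\omega\ \text{ has a density at most }\ C|\omega|^{-d}\,\mathbf 1\{|\omega|/2\le|\xi|\le3|\omega|/2\}.
\end{equation}

The construction has three parameters: an amplitude $\eta>0$, a slope $\Lambda\ge1$, and a smooth map $G_0:\R^d\to\R^k$ whose derivatives of orders $1,\dots,d$ are bounded by $\Lambda$. Put
\[
Y(x)=\frac\Lambda\eta\,\Theta x+u,\qquad G_j=G_0+\eta\sum_{i<j}a_iF_i\circ Y,\qquad G=G_0+\eta F\circ Y .
\]
We regard $G_j$ and $G$ as maps into $\T^k$. They are $C\Lambda$-Lipschitz, and $\dist(G,G_j)\le2\eta a_j$ everywhere. Finally, let
\[
\J(\sigma)=\sum_{m\in\Z^k\setminus\{0\}}(1+\eta|m|)^{-4d}\,\Big|\int\ee(m\cdot G_0)\,d\sigma\Big|^2 .
\]

\begin{lemma}[Energy Bound]\label{lem:energy}
For every finite signed measure $\sigma$ on $\R^d$ and every $m\in\Z^k\setminus\{0\}$,
\begin{equation}\label{eq:mode}
\EE\Big|\int\ee(m\cdot G)\,d\sigma\Big|^2\le C\int\frac{|\widehat\sigma(\xi)|^2\,d\xi}{(\Lambda|m|+|\xi|)^{d}}+C\,\frac{|\int\ee(m\cdot G_0)\,d\sigma|^2}{(1+\eta|m|)^{4d}} .
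\end{equation}
The same holds with $G_j$, $j\ge1$, in place of $G$. Consequently,
\begin{equation}\label{eq:L2}
\EE\,\big\|G_\#\sigma-\sigma(\R^d)\lambda\big\|_\lambda^2\le C\Lambda^{-k}\,\I(\sigma)+C\J(\sigma).
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta=\eta m$ and $Z(y)=\ee(\zeta\cdot F(y))$. The characteristic function of $U_{0,v}$ decays faster than any power. For each $y$, some $v$ has $\varphi(y-v)\ge2^{-d}$. By independence, the $\Z^d$-periodic function $g=\EE Z$ therefore satisfies $|g|\le C(1+|\zeta|)^{-2d}$.

By \eqref{eq:hat}, $y-y'=\sum_v(v-y)\big(\varphi(y-v)-\varphi(y'-v)\big)$. If $|y-y'|_\infty\le2$, at most $2^{d+1}$ terms are nonzero, and each has $|v-y|\le C$. So some $v$ has $|\varphi(y-v)-\varphi(y'-v)|\ge c|y-y'|$, and
\[
\big|\EE\, Z(y)\overline{Z(y')}\big|\le C(1+|\zeta||y-y'|)^{-2d}.
\]
If $|y-y'|_\infty>2$, then $Z(y)$ and $Z(y')$ are independent.

The law of $F$ is invariant under integer translations, so $Z(\cdot+u)$ is stationary. By Bochner's theorem, there is a probability measure $\varsigma$ with
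\[
\EE\, Z(y+u)\overline{Z(y'+u)}=\int\ee(\omega\cdot(y-y'))\,\varsigma(d\omega).
\]
This field is the sum of the orthogonal stationary fields $g(\cdot+u)$ and $(Z-g)(\cdot+u)$, and $\varsigma$ splits accordingly. The first part is carried by $\Z^d$ and has mass at most $C(1+|\zeta|)^{-4d}$. By the estimates above, the covariance function of the second field has $L^1$ norm at most $C(1+|\zeta|)^{-d}$. So the second part has a density bounded by that number. It follows that
\begin{equation}\label{eq:spec}
\varsigma(\{0\})\le C(1+|\zeta|)^{-4d},\qquad \varsigma(0<|\omega|\le t)\le 1\wedge C(t/|\zeta|)^d\quad(t>0).
\end{equation}

Let $\sigma_m=\ee(m\cdot G_0)\,\sigma$. Averaging over $F$ and $u$ first, we see that the left side of \eqref{eq:mode} equals
\[
\int\EE\,\big|\widehat{\sigma_m}\big(\tfrac\Lambda\eta\Theta^\top\omega\big)\big|^2\,\varsigma(d\omega).
\]
The atom at $0$ gives the second term of \eqref{eq:mode}. By \eqref{eq:theta} and \eqref{eq:spec}, the rest is at most
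\[
C\int|\widehat{\sigma_m}(\xi)|^2\,|\xi|^{-d}\,\varsigma\Big(0<|\omega|\le\frac{2\eta|\xi|}\Lambda\Big)\,d\xi\le C\int\frac{|\widehat{\sigma_m}(\xi)|^2\,d\xi}{(\Lambda|m|+|\xi|)^d}.
\]
After the dilation $x\mapsto\Lambda|m|x$, the last integral is comparable to a squared $H^{-d/2}$ norm, and the multiplier $\ee(m\cdot G_0)$ has derivatives up to order $d$ bounded by $C$. Such a multiplier is bounded on $L^2$ and on $H^d$, hence on $H^{-d/2}$ by interpolation and duality. We may thus replace $\sigma_m$ by $\sigma$, which proves \eqref{eq:mode}. The argument is unchanged if the series for $F$ is truncated after at least one term.

Finally, $\sum_{m\ne0}(\Lambda|m|+|\xi|)^{-d}\le C\Lambda^{-k}|\xi|^{k-d}$ because $d>k$. Parseval's identity now gives \eqref{eq:L2}.
\end{proof}

Let $(P_l)_{l\ge0}$ be a smooth Littlewood--Paley decomposition on $\T^k$. Here $P_0$ has frequencies $|m|\le2$, and $P_l$ has frequencies $2^{l-1}\le|m|\le2^{l+1}$ for $l\geq 1$. We use the standard bounds (cf.\ \cite[Chapter 2]{BCD})
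\begin{equation}\label{eq:LP}
\|P_lf\|_\infty\le C\min\big\{\|f\|_\infty,\ 2^{lk/2}\|f\|_2,\ 2^{-l}\Lip f\big\},
\end{equation}
where the third bound requires $l\ge1$.

\begin{lemma}[Continuity of the Encoded Density]\label{lem:reg}
There are $C_1=C_1(d,k,\eta\wedge1)$ and $\Lambda_1=\Lambda_1(d,k,A,\eta)$ such that the following holds for $\nu\in\mathcal S(A)$ and $\Lambda\ge\Lambda_1$. With probability at least $3/4$, the measure $G_\#\nu$ has a continuous density $p$ with $\|P_lp\|_\infty\le C_1(1+l)^{-3}$ for all $l$.
\end{lemma}

\begin{proof}
Condition on $\Theta$ and $u$. In this proof, constants may also depend on $\eta\wedge1$. Put $s_j=1\wedge\eta a_j$, so that $s_j\ge ca_j\ge c8^{-j}$ and $s_{j+1}\geq s_j/8$.

Let $q_{j,x}$ be the density on $\T^k$ of $\eta\sum_{i\ge j}a_iF_i(Y(x))$. This variable has an independent summand $tU_{j,v}$ with $t\ge2^{-d}\eta a_j$. Hence $q_{j,x}\le Cs_j^{-k}$ and $\Lip q_{j,x}\le Cs_j^{-k-1}$. Moreover, $q_{j,x}$ is supported within distance $2\eta a_j$ of $0$. Define
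\[
p_j(z)=\int q_{j,x}(z-G_j(x))\,\nu(dx).
\]
Then $\|p_0\|_\infty\le C$ and $\Lip p_j\le C8^{(k+1)j}$. Given the variables $U_{i,v}$ with $i<j$, the conditional mean of $p_{j+1}(z)$ is $p_j(z)$. We claim that, with probability at least $3/4$,
\begin{equation}\label{eq:incr}
\|p_{j+1}-p_j\|_\infty\le(1+j)^{-4}\quad\text{for all }j\ge0 .
\end{equation}

Condition on the levels below $j$, and suppose that \eqref{eq:incr} holds for all smaller indices. Then $\|p_j\|_\infty\le\|p_0\|_\infty+2\le C$. Fix $z$ and let $V=\{x:\dist(G_j(x),z)\le2\eta a_j\}$. For $x\in V$, the probability density $q_{j,x}(\cdot-G_j(x))$ is supported within $4\eta a_j$ of $z$. Integrating $p_j$ over that ball gives
\[
\nu(V)\le Cs_j^k .
\]

Partition $\R^d$ into the cells $Q_w=\{x:2^jY(x)\in w+[0,1)^d\}$, $w\in\Z^d$. Let $S_w$ be the contribution of $Q_w$ to the integral defining $p_{j+1}(z)$. The integrand vanishes off $V$, because $\eta a_j+2\eta a_{j+1}\le2\eta a_j$. Thus
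\[
0\le S_w\le b_w:=Cs_j^{-k}\,\nu(Q_w\cap V),\qquad\sum_wb_w\le C .
\]
Each $Q_w$ lies in a ball of radius $3\sqrt d\,2^{-j}\eta/\Lambda$, which is at most $2^{-j}$ for large $\Lambda$. The definition of $\mathcal S(A)$ gives
\[
\sum_wb_w^2\le C\max_wb_w\le \frac{CA\,(2^{-j}\eta/\Lambda)^k}{a_j^{k}\,(1+j)^{2k+9}}=\frac{CA(\eta/\Lambda)^k}{(1+j)^{9}}.
\]
The variable $S_w$ depends only on those $U_{j,v}$ with $v\in w+\{0,1\}^d$. So the $S_w$ are independent within each of the $2^d$ classes of $w$ modulo $2\Z^d$. Applying Hoeffding's inequality in each class, we get
\[
\mathbb P\big(|p_{j+1}(z)-p_j(z)|>\tfrac12(1+j)^{-4}\big)\le2^{d+1}\exp\big(-cA^{-1}(\Lambda/\eta)^k(1+j)\big).
\]
By the Lipschitz bounds on $p_j$ and $p_{j+1}$, it suffices to control a net of $e^{C(1+j)}$ points $z$. For large $\Lambda$, the probability that \eqref{eq:incr} first fails at index $j$ is therefore at most $2^{-j-3}$. This proves the claim.

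On the event \eqref{eq:incr}, the $p_j$ converge uniformly to a continuous $p$, with $\|p-p_j\|_\infty\le C(1+j)^{-3}$. Since $W_1(p_j\lambda,G_\#\nu)\le4\eta a_j$, the limit $p$ is the density of $G_\#\nu$. For $l\ge1$, \eqref{eq:LP} gives
\[
\|P_lp\|_\infty\le C(1+j)^{-3}+C2^{-l}8^{(k+1)j}.
\]
Take $j=\lfloor l/(6k+6)\rfloor$. For $l=0$, use $\|p\|_\infty\le C$.
\end{proof}

For a continuous function $f$ on $\T^k$, put $\|f\|_*=\sup_l(1+l)^2\|P_lf\|_\infty$.

\begin{lemma}[Jacobian Correction]\label{lem:moser}
There is $\delta_0>0$ such that every probability density $p$ on $\T^k$ with $\|p-1\|_*\le\delta_0$ satisfies $p\ge1/2$ and $p=\det\nabla\Phi$, where $\Phi=\id+v$ is a $C^1$ diffeomorphism with $\|v\|_{C^1}\le C\|p-1\|_*\le1/4$. In particular, $\Phi_\#(p\lambda)=\lambda$.
\end{lemma}

\begin{proof}
The functions with finite norm form a Banach space, and $\|f\|_\infty\le C\|f\|_*$. We first check that $\|fg\|_*\le C\|f\|_*\|g\|_*$. Expand $fg=\sum_{i,i'}P_if\,P_{i'}g$. The product $P_if\sum_{i'\le i-3}P_{i'}g$ is bounded by $C(1+i)^{-2}\|f\|_*\|g\|_*$, and contributes to $P_l(fg)$ only if $|i-l|\le C$. The same holds with $f$ and $g$ exchanged. The terms with $|i-i'|\le2$ contribute only if $i\ge l-C$, and $\sum_{i\ge (l-C)^+}(1+i)^{-4}\le C(1+l)^{-2}$. This proves the product bound.

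On mean-zero functions, $\mathcal A=\nabla^2\Delta^{-1}$ acts on each block $P_lf$ by convolution with a kernel of uniformly bounded $L^1$ norm. So $\mathcal A$ is bounded for $\|\cdot\|_*$. Write $\det(I+M)=1+\operatorname{tr}M+\mathcal N(M)$, where the polynomial $\mathcal N$ has no constant or linear terms. Consider the map
\[
f\mapsto p-1-\mathcal N(\mathcal Af)
\]
on the set of mean-zero $f$ with $\|f\|_*\le2\|p-1\|_*$. For such $f$, the field $v=\nabla\Delta^{-1}f$ is $C^1$, with $\|v\|_{C^1}\le C\|f\|_*\le1/4$ if $\delta_0$ is small. Then $\id+v$ is a diffeomorphism of $\T^k$, so its Jacobian $1+f+\mathcal N(\mathcal Af)$ has mean one. Thus $\mathcal N(\mathcal Af)$ has mean zero. For small $\delta_0$, the product bound shows that our map is a contraction of this set into itself. Its fixed point satisfies $\det(I+\nabla v)=p$ and depends continuously on $p$.
\end{proof}

\begin{lemma}[The Corrected Map]\label{lem:assemble}
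Let $0<\delta\le\delta_0$. There are $\tau=\tau(d,k,\delta,\eta\wedge1)>0$ and $\Lambda_2=\Lambda_2(d,k,A,\delta,\eta)$ such that the following holds. If $\nu\in\mathcal S(A)$, $\J(\nu)\le\tau$ and $\Lambda\ge\Lambda_2$, then there is a random $C\Lambda$-Lipschitz map $H:\R^d\to\T^k$ such that, almost surely,
\[
H_\#\nu=\lambda,\qquad \sup_x\dist(H(x),G_0(x))\le2\eta+C\delta .
\]
Moreover, $\EE\|H_\#\sigma\|_\lambda^2\le C\Lambda^{-k}\I(\sigma)+C\J(\sigma)$ for every $\sigma$ of total mass zero.
\end{lemma}

\begin{proof}
Summing over dyadic distances gives $\I(\nu)\le C(1+A)$. Take $\Lambda_2\ge\Lambda_1$ so large that $\Lambda_2^{-k}\I(\nu)\le\tau$. By \eqref{eq:L2} and Markov's inequality, $\|G_\#\nu-\lambda\|_\lambda^2\le C\tau$ with probability at least $3/4$. Intersect this event with the one in Lemma \ref{lem:reg}. On the resulting event $\mathcal E$, of probability at least $1/2$, \eqref{eq:LP} gives
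\[
\|p-1\|_*\le\sup_l\,\min\Big\{\frac{C_1+1}{1+l},\ C(1+l)^22^{lk/2}\sqrt\tau\Big\}\le\delta,
\]
provided $\tau$ is small in terms of $C_1$ and $\delta$.

Draw $G$ conditionally on $\mathcal E$, take $\Phi$ from Lemma \ref{lem:moser}, and set $H=\Phi\circ G$. The almost sure assertions follow. By \eqref{eq:div} and $p\ge1/2$,
\[
\|H_\#\sigma\|_\lambda^2\le\|G_\#\sigma\|_{p\lambda}^2\le2\|G_\#\sigma\|_\lambda^2 .
\]
Conditioning on $\mathcal E$ at most doubles the expectation in \eqref{eq:L2}.
\end{proof}

\subsection*{Existence of encoders}

\begin{proof}[Proof of Theorem \ref{thm:lossless}]
Take $G_0=0$ and $\delta=\delta_0$. The threshold $\tau$ is the same for all $\eta\ge1$. Fix $\eta\geq 1$ so large that $\J(\nu)=\sum_{m\ne0}(1+\eta|m|)^{-4d}\le\tau$. If $\sigma$ has total mass zero, then $\J(\sigma)=0$. Apply Lemma \ref{lem:assemble} with $\Lambda=cL$, and put $E=T\circ H$. For small $c$ and large $L_0$, we have $E\in\mathscr F_L$ and $E_\#\nu=\rho$. Part (ii) follows from \eqref{eq:div}, and \eqref{eq:transfer} is the case $\sigma=\mu-\nu$.
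\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
Assume $\varepsilon\le1$. Take $\eta=\delta=c\varepsilon$ with $c$ small, and let $\tau$ be as in Lemma \ref{lem:assemble}. Choose $0<\varepsilon'\le\eta$ with
\[
\sum_{m\ne0}(1+\eta|m|)^{-4d}(2\pi|m|\varepsilon')^2\le\tau .
\]
The set $\mathcal K=\bigcup_{\nu\in\mathcal S(A)}\Gamma(\nu,\lambda)$ is compact in $W_1$, since $\mathcal S(A)$ is weakly closed. We claim that for every $\pi'\in\mathcal K$, with first marginal $\nu$, there is $G_0\in C_c^\infty(\R^d;\R^k)$ such that
\begin{equation}\label{eq:graph}
W_1\big((\id,G_0)_\#\nu,\pi'\big)<\varepsilon' .
\end{equation}
Indeed, partition $\Omega_x$ and $\T^k$ into small cells $Q$ and $Q'$. As $\nu$ has no atoms, each $Q$ splits into pieces of masses $\pi'(Q\times Q')$. Send each piece to a point of the corresponding $Q'$, and approximate this simple function in $L^1(\nu)$ by a smooth one.

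For a fixed $G_0$, condition \eqref{eq:graph} is open in $\pi'$. By compactness, a finite list of maps $G_0$ serves all of $\mathcal K$. Their supports and their derivatives up to order $d$ are bounded by some $C_\varepsilon$.

Given $\pi$, the gluing lemma provides $\pi'\in\Gamma(\nu,\lambda)$ with $(\id\times T)_\#\pi'=\pi$. Pick $G_0$ from the list so that \eqref{eq:graph} holds. Then $|\int\ee(m\cdot G_0)\,d\nu|\le2\pi|m|\varepsilon'$ for $m\ne0$, so $\J(\nu)\le\tau$. For $L\ge C_\varepsilon$, apply Lemma \ref{lem:assemble} with $\Lambda=cL$, and put $E=T\circ H$. The triangle inequality gives
\[
W_1\big((\id,H)_\#\mu,\pi'\big)\le2\eta+C\delta+(1+\Lip G_0)\,W_1(\mu,\nu)+\varepsilon' .
\]
Applying $\id\times T$ proves \eqref{eq:close}. For $\sigma=\mu-\nu$, we have
\[
\Big|\int\ee(m\cdot G_0)\,d\sigma\Big|\le\|\ee(m\cdot G_0)-1\|_{H^d}\|\sigma\|_{H^{-d}}\le C_\varepsilon|m|^d\|\sigma\|_{H^{-d}} .
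\]
Hence $\J(\sigma)\le C_\varepsilon\|\sigma\|_{H^{-d}}^2$, which proves \eqref{eq:transfer2}.
\end{proof}

\subsection*{Upper bounds}

\begin{lemma}[Estimation in Energy]\label{lem:est}
Let $\gamma>k$. For $\mu\in\M_\gamma(A)$ and $R\ge1$,
\begin{equation}\label{eq:decay}
\int_{R\le|\xi|\le2R}|\widehat\mu|^2\,d\xi\le CR^{d-\gamma},\qquad\int_{|\xi|\ge R}|\widehat\mu|^2|\xi|^{k-d}\,d\xi\le CR^{k-\gamma}.
\end{equation}
There is an estimator $\nu_n$, with values in a countable subset of $\M_\gamma(A)$, such that uniformly over this class
\begin{gather*}
\EE\,\I(\mu-\nu_n)\le Cn^{-(1-k/\gamma)},\qquad \EE\|\mu-\nu_n\|_{H^{-d}}^2\le C/n,\\
\EE\,W_1(\mu,\nu_n)\le Cn^{-\frac1{2d}} .
\end{gather*}
\end{lemma}

\begin{proof}
If $\gamma\le d$, the first integral in \eqref{eq:decay} is at most
\[
C\int|\widehat\mu|^2e^{-\pi|\xi|^2/R^2}d\xi=CR^d\iint e^{-\pi R^2|x-y|^2}\mu(dx)\mu(dy)\le CR^{d-\gamma}.
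\]
If $\gamma=d+2\beta$, take the finite differences of $p_\mu$ of order $\lfloor\beta\rfloor+1$ and step $1/(4R)$ in each coordinate direction. They have $L^2$ norm at most $CR^{-\beta}$, and Plancherel's theorem gives the same bound. The second estimate in \eqref{eq:decay} follows by dyadic summation.

Put $N=n^{1/\gamma}$ and define the Hilbert norm
\begin{equation}\label{eq:norm}
[\sigma]^2=\|\sigma\|_{H^{-d}}^2+N^{-k}\int_{|\xi|\le2N}|\widehat\sigma|^2|\xi|^{k-d}\,d\xi .
\end{equation}
Since $\EE|\widehat{\mu_n}(\xi)-\widehat\mu(\xi)|^2\le1/n$, we have $\EE[\mu_n-\mu]^2\le C/n$, whatever the sampled law. Choose $\nu_n$ from a countable dense subset of $\M_\gamma(A)$ so that it minimizes $[\mu_n-\nu]$ up to $n^{-1/2}$. Then $[\mu-\nu_n]\le2[\mu_n-\mu]+n^{-1/2}$, so $\EE[\mu-\nu_n]^2\le C/n$. This gives the $H^{-d}$ bound. Applying \eqref{eq:decay} to both $\mu$ and $\nu_n$, we also get $\EE\,\I(\mu-\nu_n)\le C(N^k/n+N^{k-\gamma})$, which is the energy bound.

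Finally, mollifying Lipschitz test functions at scale $t\le1$ gives $W_1(\mu,\nu_n)\le Ct+Ct^{1-d}\|\mu-\nu_n\|_{H^{-d}}$. Take $t=n^{-1/(2d)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}, upper bound]
By \eqref{eq:div}, it suffices to bound $\chi^2$. If $L^\gamma\le n$, apply Theorem \ref{thm:lossless} to $\nu_n$. Inequality \eqref{eq:transfer} and Lemma \ref{lem:est} give the bound $CL^{-k}n^{-(1-k/\gamma)}\le Cr_{n,L}$.

If $L^\gamma>n$, the sample is not needed. Let $\Theta'$ consist of the first $k$ rows of $\Theta$, and put $E(x)=T(\Lambda\Theta'x)$ with $\Lambda=cL\ge2$. By \eqref{eq:div}, \eqref{eq:theta} and \eqref{eq:decay},
\[
\EE\,\chi^2(E_\#\mu,\rho)\le\sum_{m\ne0}\EE\big|\widehat\mu\big(\Lambda\Theta^\top(m,0)\big)\big|^2\le C\sum_{m\ne0}(\Lambda|m|)^{-\gamma}\le CL^{-\gamma}\le Cr_{n,L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:relu}]
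A continuous piecewise affine map on $\R^d$ with finitely many pieces is a ReLU network of depth at most $\lceil\log_2(d+1)\rceil+1$ \cite{Arora}. We may first clip the input to $\Omega_x$. Since $T$ is the tent map, the encoder used for $L^\gamma>n$ is then of this type.

For $L^\gamma\le n$, we approximate $G$ and $\Phi$. Use $\dist(G,G_j)\le2\eta a_j$ for the Fourier modes $|m|\le R$, and \eqref{eq:mode} for the others. This gives
\[
\EE\|G_{j\#}\mu-G_\#\mu\|_\lambda^2\le CR^{k+2}a_j^2+C\int|\widehat\mu|^2(R+|\xi|)^{k-d}d\xi+CR^{k-4d},
\]
also after conditioning on $\mathcal E$. By \eqref{eq:decay}, we can choose $R$, and then $j$, so that this is at most $1/n$ for all $\mu\in\M_\gamma(A)$.

Let $\tilde\Phi$ be the piecewise affine interpolant of $\Phi$ on a fine Kuhn triangulation of $\T^k$. As the mesh shrinks, $\nabla\tilde\Phi\to\nabla\Phi$ uniformly. So we may assume that $\|\nabla\tilde\Phi-I\|\le1/2$ and that $\tilde p=\det\nabla\tilde\Phi$ satisfies $|\tilde p-p|\le1/(4n)$. Then $\tilde\Phi$ is a homeomorphism carrying $\tilde p\lambda$ to $\lambda$, and $\tilde p\ge1/4$. The encoder $T\circ\tilde\Phi\circ G_j$ is $L$-Lipschitz if the constant in $\Lambda=cL$ is small enough. By \eqref{eq:div}, its $\chi^2$ loss is at most $4\|G_{j\#}\mu-\tilde p\lambda\|_\lambda^2$. The triangle inequality, \eqref{eq:L2} and Lemma \ref{lem:est} bound the expectation of this by $C(r_{n,L}+1/n)\le Cr_{n,L}$.
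\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:concurrent}]
Apply Theorem \ref{thm:coupling} to $\nu_n$ and to a measurably chosen $\pi\in\Gamma(\nu_n,\rho)$ that minimizes $\int|x-D_n(z)|\,d\pi$. The first bound follows from \eqref{eq:transfer2} and Lemma \ref{lem:est}. The cost is $(1+K)$-Lipschitz, and its integral under $\pi$ is
\[
W_1(\nu_n,D_{n\#}\rho)\le W_1(\mu,D_{n\#}\rho)+W_1(\mu,\nu_n).
\]
The second bound follows from \eqref{eq:close} and Lemma \ref{lem:est}.
\end{proof}

\subsection*{Lower bounds and contamination}

\begin{proof}[Proof of Theorem \ref{thm:minimax}, lower bound]
Let $\gamma\ge k$ and $L\ge1$. By \eqref{eq:div} and Jensen's inequality, it suffices to treat $\TV$. An encoder can erase a local perturbation of mean zero. We therefore use bumps of a single sign, whose mass must reappear somewhere in the latent space.

\emph{Step 1: the hypotheses.} Put $\gamma_0=\gamma\wedge d$, $\beta=(\gamma-\gamma_0)/2$ and $h=c_0(n+L^\gamma)^{-1/\gamma}$. The small constant $c_0$ is chosen last, and the other constants do not depend on it. Note that $Lh\le c_0$.

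Let $x_1,\dots,x_M$ be the points of a grid of spacing $3h^{\gamma_0/d}\geq 3h$ in $[\frac13,\frac23]^d$, so that $M\asymp h^{-\gamma_0}$. Let $\psi_i=h^{-d}\psi((\cdot-x_i)/h)$, where $\psi$ is a fixed smooth probability density supported in $B(0,1)$. If $\gamma\le d$, put $f_0=M^{-1}\sum_i\psi_i$. If $\gamma>d$, let $f_0$ be a fixed smooth density supported in $\Omega_x$ and positive on $[\frac14,\frac34]^d$. In both cases, $M^{-1}\sum_i\psi_i\le C_2f_0$ for some $C_2\ge1$. For $\vartheta\in\{-1,1\}^M$, define
\[
f_\vartheta=f_0+w\sum_i\vartheta_i\psi_i,\qquad w=\frac{h^\beta}{2C_2M},\qquad Z_\vartheta=\int f_\vartheta,\qquad\mu_\vartheta=\frac{f_\vartheta}{Z_\vartheta}\,dx .
\]
Then $f_0/2\le f_\vartheta\le3f_0/2$.

All $\mu_\vartheta$ lie in $\M_\gamma(A_0)$ for a suitable $A_0(d,\gamma)$. For $\gamma>d$, the bumps $w\psi_i$ have height of order $h^\beta$, width $h$ and separated supports, so their signed sum has bounded $C^\beta$ norm. For $\gamma\le d$, the $f_0$-mass of a ball of radius $r$ is at most $Ch^\gamma(r/h)^d$ if $r\le h$, at most $Ch^\gamma$ if $h\le r\le h^{\gamma/d}$, and at most $Cr^d$ if $h^{\gamma/d}\le r\le1$. Each of these is at most $Cr^\gamma$.

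\emph{Step 2: the signs stay uncertain.} Draw $\vartheta$ uniformly, and observe a Poisson process with intensity $h^{-\gamma}f_\vartheta$. For small $c_0$, its expected size is at least $h^{-\gamma}/2\ge2n$. By Chebyshev's inequality, it has fewer than $n$ points with probability at most $8h^\gamma$, and in that case we return a constant encoder. Otherwise we run the given rule on $n$ randomly selected points, which are i.i.d.\ from $\mu_\vartheta$. The resulting encoder $E$ has Bayes risk at most the maximal risk of the rule plus $8h^\gamma$.

Given the process, the $\vartheta_i$ are independent. Let $v_i$ be their conditional variances. Then $\EE\sqrt{v_i}$ is the Hellinger affinity between the two possible laws of the process on $B(x_i,h)$, so
\[
\EE\sqrt{v_i}=\exp\Big(-\frac{h^{-\gamma}}2\int\big(\sqrt{f_0+w\psi_i}-\sqrt{f_0-w\psi_i}\big)^2\Big).
\]
The integral is at most $2w^2\int\psi_i^2/f_0\le2C_2Mw^2\le Ch^\gamma$. Hence $\EE v_i\ge c$.

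\emph{Step 3: every encoder is affected by the signs.} Let $\EE'$ denote expectation given the process and all auxiliary randomness, so that $E$ is fixed. Partition $\R^k$ into cubes $Q$ of side $3Lh$, and put
\[
t_{i,Q}=\int_{E^{-1}(Q)}\psi_i,\qquad\Delta_Q=\Big|\int_{E^{-1}(Q)}f_\vartheta-\rho(Q)\Big| .
\]
The set $E(B(x_i,h))$ meets at most $2^k$ cubes. Assign $i$ to one cube with $t_{i,Q}\ge2^{-k}$, and let $I_Q$ be the set of indices assigned to $Q$. Put $N_*=C_3M(Lh)^k$, where $C_3$ is large. Since $\gamma_0\ge k$ and $L\ge1$, we have $N_*\ge1$. We claim that
\begin{equation}\label{eq:cell}
\EE'\Delta_Q\ge c\,wN_*^{-1/2}\sum_{i\in I_Q}v_i .
\end{equation}

Suppose first that $|I_Q|>N_*$. Then $\int_{E^{-1}(Q)}f_\vartheta\ge2^{-k}|I_Q|/(2C_2M)$. For large $C_3$ this is at least $2\rho(Q)$, because $\rho$ has a bounded density. So $\Delta_Q\ge c|I_Q|/M$, which implies \eqref{eq:cell} since $w\le1/M$ and $v_i\le1$.

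Suppose next that $1\le|I_Q|\le N_*$. Let $\vartheta'$ be a conditionally independent copy of $\vartheta$. The differences $\vartheta_i-\vartheta_i'$ are independent and symmetric, with $\EE'|\vartheta_i-\vartheta_i'|=v_i$. By the triangle, Khintchine and Cauchy--Schwarz inequalities,
\begin{align*}
2\,\EE'\Delta_Q&\ge w\,\EE'\Big|\sum_it_{i,Q}(\vartheta_i-\vartheta_i')\Big|\\
&\ge cw\,\EE'\Big(\sum_{i\in I_Q}(\vartheta_i-\vartheta_i')^2\Big)^{1/2}\ge\frac{cw}{\sqrt{|I_Q|}}\sum_{i\in I_Q}v_i .
\end{align*}
This proves \eqref{eq:cell}.

\emph{Step 4: conclusion.} We have $2\TV(E_\#\mu_\vartheta,\rho)\ge\sum_Q\Delta_Q-|Z_\vartheta-1|$, and $\EE|Z_\vartheta-1|\le w\sqrt M\le Ch^{\gamma/2}$. Sum \eqref{eq:cell} over $Q$ and use Step 2. The maximal risk of the rule is at least
\[
c\,wMN_*^{-1/2}-Ch^{\gamma/2}-8h^\gamma\ge\big(c(Lh)^{-k/2}-C\big)h^{\gamma/2}.
\]
Since $Lh\le c_0$, the first term dominates for small $c_0$. Finally, $(Lh)^{-k}h^\gamma=c_0^{\gamma-k}r_{n,L}$.
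\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Consider the pairs $(\nu,\nu')$ of probability measures with $\nu\in\M_\gamma(A)$ and $\TV(\nu,\nu')\le\alpha$. From a countable dense set of such pairs, choose one that minimizes $[\mu_n-\nu']$ up to $n^{-1/2}$, with the norm \eqref{eq:norm}. The pair $(\mu,\tilde\mu)$ is admissible, so $\EE[\tilde\mu-\nu']^2\le C/n$.

Let $\kappa$ be a real kernel with $\|\kappa\|_1\le C$ and $0\le\widehat\kappa\le1$, such that $\widehat\kappa=1$ on $|\xi|\le N$ and $\widehat\kappa=0$ on $|\xi|\ge2N$. Write $\mu-\nu=\sigma_1+\sigma_2$, where
\[
\sigma_1=\kappa*(\tilde\mu-\nu')+(\mu-\nu)-\kappa*(\mu-\nu),\qquad\sigma_2=\kappa*(\mu-\tilde\mu+\nu'-\nu).
\]
Both have total mass zero. The total variation of $\sigma_2$ is at most $C\alpha$, and \eqref{eq:decay} gives $\EE\,\I(\sigma_1)\le Cn^{-(1-k/\gamma)}$. Let $E$ be the encoder of Theorem \ref{thm:lossless} for $\nu$. Then
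\[
2\TV(E_\#\mu,\rho)\le\|E_\#\sigma_1\|_\rho+C\alpha,
\]
and part (ii) of that theorem gives the upper bound.

For the lower bound, Theorem \ref{thm:minimax} supplies the first term. For the second, enlarge $A_0$ if necessary and fix a smooth $\mu^{(0)}\in\M_\gamma(A/2)$. Let $\mu'$ be a smooth law supported in a closed ball $B\subset\Omega_x$ of radius $c/L$, where $c$ is so small that $\rho(E(B))\le1/2$ for all $E\in\mathscr F_L$. Let $t=c_L\alpha$, with $c_L>0$ small in terms of $L$. Then $\mu^{(1)}=(1-t)\mu^{(0)}+t\mu'$ lies in $\M_\gamma(A)$, and both laws are compatible with $\tilde\mu=\mu^{(0)}$. For any $E\in\mathscr F_L$ and $S=E(B)$,
\[
(E_\#\mu^{(1)}-\rho)(S)-(1-t)(E_\#\mu^{(0)}-\rho)(S)=t(1-\rho(S))\ge t/2 .
\]
The two losses thus sum to at least $t/2$, so one of the two risks is at least $t/4$.
\end{proof}

\end{document}
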